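# On the approximability of distributionally robust joint chance constrained programs with convex moment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a distributionally robust chance constrained program with $I$ uncertain constraints, each concave in the decision and convex in the random vector, a compact convex decision set, and an ambiguity set given by convex moment constraints satisfying Slater's condition. Imposing the constraints one at a time gives a convex relaxation. By Bonferroni's inequality, its solution exceeds the risk tolerance by a factor of at most $I$. We determine how far this factor can be improved efficiently, with costs compared to the best solution having a prescribed margin $\eta>0$. (i) For every fixed $\delta>0$, the factor $1+\delta I$ is attained by solving a number of convex programs that is polynomial in $I$ and in the logarithm of the ratio of the constraint values to $\eta$. For linear data this is a polynomial time algorithm. (ii) Unless FPT $=$ W[1], no polynomial time algorithm attains a computable factor $o(I)$, even for linear data with first moment constraints on an orthant. (iii) The improvement cannot be obtained from a short disjunction of convex sets: on some instances of size $N$, every approximation of the feasible region by $N^K$ convex sets has factor $I-O(K)$.

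## 1 Introduction

### 1.1 Problem Setting

We study the distributionally robust chance constrained program (DRCCP) in the setting of Xie and Ahmed [24]. For a decision $x\in\mathbb R^n$ and a margin $\eta\ge0$, let

$$R_\eta(x):=\sup_{\mathbb P\in\mathcal P}\mathbb P\big[f_i(x,\boldsymbol\xi)<\eta\ \text{ for some } i\in[I]\big],$$

where $[I]:=\{1,\dots,I\}$. We call $R(x):=R_0(x)$ the *risk* of $x$, and we call the uncertain constraints *rows*. Given a risk tolerance $\epsilon\in(0,1)$, define

$$v_\eta(\epsilon):=\inf\{c^\top x:\ x\in S,\ R_\eta(x)\le\epsilon\}.\tag{1}$$

The DRCCP is the case $\eta=0$. We make the following assumptions.

**(A1)** Each $f_i:\mathbb R^n\times\Xi\to\mathbb R$ is concave in $x$, and convex and continuous in $\xi$.

**(A2)** The support $\Xi\subseteq\mathbb R^m$ is nonempty, closed and convex. The set $S\subseteq\mathbb R^n$ is compact and convex.

**(A3)** The set $\mathcal P$ consists of the probability measures on $\Xi$ satisfying the finitely many constraints

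$$\mathbb E_{\mathbb P}[\phi_t(\boldsymbol\xi)]=g_t\quad(t\in\mathcal T_1),\qquad \mathbb E_{\mathbb P}[\phi_t(\boldsymbol\xi)]\ge g_t\quad(t\in\mathcal T_2).$$

Here $\phi_t$ is linear for $t\in\mathcal T_1$, and concave and continuous for $t\in\mathcal T_2$.

**(A4)** (Slater's condition) The set $\mathcal P$ stays nonempty under every sufficiently small perturbation of $g$.

An instance is *linear* if, in addition, $S$ and $\Xi$ are polyhedra, all $\phi_t$ are linear, each $f_i$ is affine in $x$ and in $\xi$ separately, and all data are rational. We write $N$ for its binary encoding length, including $\epsilon$ and $\eta$.

Problem (1) is NP-hard [10]. We therefore ask how much additional risk an efficient algorithm must accept in order to match the optimal cost.

**Definition 1.** An algorithm has *risk factor* $\rho\ge1$ if, for every instance and every $\eta>0$ with $v_\eta(\epsilon)<\infty$, it returns $\bar x\in S$ such that

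$$c^\top\bar x\le v_\eta(\epsilon),\qquad R(\bar x)\le\rho\,\epsilon .$$

Such an algorithm can be used in two other ways. Run with tolerance $\epsilon/\rho$, it gives a feasible solution of the DRCCP of cost at most $v_\eta(\epsilon/\rho)$, whenever this value is finite. Run with $f_i+\eta$ in place of $f_i$, it gives a solution of cost at most $v_0(\epsilon)$ at which the inequalities $f_i\ge-\eta$ hold jointly with probability at least $1-\rho\epsilon$. Our bounds depend on $\eta$ only through $\log(1/\eta)$, so the margin acts as a numerical tolerance.

The baseline is $\rho=I$. A chance constraint with one row defines a convex set [24, Theorem 4]. Imposing each row separately with tolerance $\epsilon$ therefore gives a convex relaxation, and its solutions have risk at most $I\epsilon$. We know of no better guarantee from polynomially many convex programs under (A1)–(A4).

### 1.2 Contributions

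We show that the factor $I$ can be divided by any constant in polynomial time, and that this is the limit.

1. For every $K\in[I]$ and $\beta>1$ we give an algorithm with risk factor
$$\beta^2\,\frac{1+\ln K}{K}\,I$$
under (A1)–(A4) (Theorem 1). It solves $(I(L+1))^{O(K)}$ convex programs, where $L$ is logarithmic in $1/\eta$. On linear instances it gives risk factor $1+\delta I$ in polynomial time for every fixed $\delta>0$ (Corollary 1). For an arbitrary ambiguity set, the same factor holds relative to the best scaled worst-case CVaR approximation with scales in a given range (Corollary 2).

2. Unless FPT $=$ W[1], no polynomial time algorithm for linear instances has a computable risk factor $o(I)$. Under the Exponential Time Hypothesis (ETH), risk factor $I/K$ cannot be obtained in time $N^{o(K)}$ (Theorem 2). Our algorithm obtains it in time $N^{O(K\log K)}$ when $K\ge2$ and $I$ is large relative to $K$. Its exponent is thus optimal up to a factor $O(\log K)$.

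3. Without any complexity assumption, we show that approximating the feasible region by a union of $N^K$ convex sets can force a risk factor $I-O(K)$ (Theorem 3). In the worst case, a polynomial size disjunctive reformulation thus saves only an additive constant over Bonferroni's inequality, whereas our algorithm saves a multiplicative one.

### 1.3 Connection to existing works

Xie and Ahmed [24] describe the feasible region, up to degenerate points, by a biconvex system with one multiplier per row. They prove that the region is convex for a single row, for a single moment inequality, for linear moments with full support, and for separable rows under positive homogeneity. The last case extends a result of Hanasusanto et al. [10], who also prove NP-hardness for several nearby classes. These results identify exactly solvable cases. They leave open what can be guaranteed for the general model.

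Two general approximations are in use. The first is Bonferroni's [18], and the problem of optimizing its weights is studied in [26]. The second scales the rows and applies a worst-case CVaR bound to their maximum [5]. With optimal scales, the second is essentially exact for mean-covariance sets [27] and for convex moment sets [24]. Choosing the scales is a nonconvex problem, usually approached by alternating minimization [5, 27]. The same difficulty arises for Wasserstein balls [6]. Recent work studies scenario-wise scaling [4] and sequential convex approximation [23] in other uncertainty models. Approximation in terms of risk has been analyzed for two-sided Gaussian constraints [16] and, in bicriteria form, for covering problems [25].

Our proofs borrow several ideas. Lemma 4 is a quantitative form of the duality argument in [24]. Enumerating a fixed number of scales on a geometric grid is standard in fractional programming [8], and constraints on expected violation appear in ALSO-X [11]. The covering estimate is the greedy argument of [15]. The alternative between succeeding and rescaling resembles Chubanov's method [7], and the search for a balanced family of row sets was suggested by [12, 21]. The new step is to combine solutions computed for *different* small sets of rows, using a common reference vector found by descent on a potential that the algorithm never evaluates.

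The hardness proof uses local distributions in the manner of [22] and the fingerprinting protocol for comparing integers [14]. Communication protocols were used to prove inapproximability in [1, 13]. The proof of Theorem 3 is a many-point version of the midpoint argument in [17].

Section 2 collects preliminaries. Section 3 presents the algorithm, Section 4 the hardness result, and Section 5 the bound for disjunctive reformulations. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1_U$ for the indicator vector of a set $U$, and $a_+:=\max\{a,0\}$. A *majorant of level* $\lambda$ is a function of the form

$$q_{\lambda,\gamma}(\xi):=\lambda+\sum_{t\in\mathcal T_1\cup\mathcal T_2}\gamma_t\big(g_t-\phi_t(\xi)\big),\qquad \gamma_t\ge0\ \ (t\in\mathcal T_2).$$

It is convex and continuous, and $\mathbb E_{\mathbb P}[q_{\lambda,\gamma}(\boldsymbol\xi)]\le\lambda$ for all $\mathbb P\in\mathcal P$.

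The set $\mathcal P$ contains a finitely supported measure (see [20]). By Jensen's inequality it also contains the point mass at the mean of that measure. Fix any $\xi^\circ\in\Xi$ whose point mass lies in $\mathcal P$, so that $q_{\lambda,\gamma}(\xi^\circ)\le\lambda$. Given $\eta>0$ and a grid ratio $\beta>1$, choose $H\ge\eta$ and define $L$ so that

$$f_i(x,\xi^\circ)\le(1-\epsilon)H\quad\forall x\in S,\ i\in[I],\qquad L:=\lfloor\log_\beta(H/\eta)\rfloor.\tag{2}$$

### 2.2 Some standard results

**Lemma 1** (Moment duality, [20]; see also [24, Lemma 1]). *Under (A2)–(A4), for every bounded measurable $\psi:\Xi\to\mathbb R$, the value $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\psi(\boldsymbol\xi)]$ equals the least level of a majorant $q$ with $q\ge\psi$ on $\Xi$. This least level is attained.*

**Lemma 2** (Lagrange multiplier, [2]). *Let $q$ and $f$ be real convex functions on a convex set $\Xi$, with $f<0$ at some point. If $q\ge1$ wherever $f\le0$, then $q+\alpha f\ge1$ on $\Xi$ for some $\alpha\ge0$.*

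A family of sets *shatters* a set $X$ if every subset of $X$ is the intersection of $X$ with a member of the family.

**Lemma 3** (Pajor's form of the Sauer–Shelah lemma, [19]). *A family $\mathcal A$ of subsets of a finite set shatters at least $|\mathcal A|$ sets.*

We also use two facts about deciding whether a graph on $\nu$ vertices has a clique of size $\kappa$. Let $\chi$ be any computable function. An algorithm with running time $\chi(\kappa)\nu^{O(1)}$ would imply FPT $=$ W[1] [9]. An algorithm with running time $\chi(\kappa)\nu^{o(\kappa)}$ would contradict ETH [3].

### 2.3 The scales of a feasible solution

Every solution with a positive margin has a certificate in which each row carries a scale from a finite grid.

**Lemma 4.** *Suppose (A1)–(A4) hold. Let $\eta>0$, and let $x^*\in S$ satisfy $R_\eta(x^*)\le\epsilon$. Then there exist $\ell^*\in\{0,\dots,L\}^I$ and a majorant $q\ge0$ of level at most $\beta\epsilon$ such that*

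$$\eta\beta^{\ell_i^*}q(\xi)+f_i(x^*,\xi)\ge\eta\beta^{\ell_i^*}\qquad\forall\xi\in\Xi,\ i\in[I].\tag{3}$$

*Proof.* Write $f_i$ for $f_i(x^*,\cdot)$. By Lemma 1 there is a majorant $q_0\ge0$ of level at most $\epsilon$ with $q_0\ge1$ wherever some $f_i<\eta$. We first find $\tau_i^*\in[\eta,H]$ such that

$$\tau_i^*-f_i\le\tau_i^*q_0\quad\text{on }\Xi.\tag{4}$$

If $f_i\ge\eta$ on $\Xi$, take $\tau_i^*=\eta$. Otherwise, by convexity, each point with $f_i\le\eta$ is a limit of points with $f_i<\eta$. Hence $q_0\ge1$ wherever $f_i\le\eta$. Lemma 2 gives $\alpha\ge0$ with $q_0+\alpha(f_i-\eta)\ge1$ on $\Xi$, and $\alpha>0$ because $q_0(\xi^\circ)\le\epsilon<1$. For $\tau_i^*:=\eta+1/\alpha$ we get

$$\tau_i^*-f_i\le q_0/\alpha\le\tau_i^*q_0 .$$

Evaluating at $\xi^\circ$ gives $(1-\epsilon)\tau_i^*\le f_i(\xi^\circ)$, so $\tau_i^*\le H$ by (2).

Now choose $\ell^*_i$ with $\eta\beta^{\ell_i^*}\le\tau_i^*<\eta\beta^{\ell_i^*+1}$, and let $q:=\beta q_0$. Then (4) gives $\eta\beta^{\ell_i^*}-f_i\le\tau_i^*q_0\le\eta\beta^{\ell_i^*}q$. □

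If $\ell^*$ were known, one convex program would give risk factor $\beta$. There are, however, $(L+1)^I$ possible vectors $\ell^*$.

## 3 An approximation algorithm

Fix $K\in[I]$. The algorithm enumerates the scales of only $K$ rows at a time. It bounds the scales of the other rows by means of a *reference vector* $u\in\mathbb Z^I$.

### 3.1 Programs with $K$ prescribed scales

A *pattern* is a pair $(J,\ell)$ with $J\subseteq[I]$, $|J|=K$ and $\ell\in\{0,\dots,L\}^J$. For a pattern and a reference vector $u$, define

$$\theta:=1+\min_{j\in J}(\ell_j-u_j),\qquad
(\tau_i,d_i):=\begin{cases}(\eta\beta^{\ell_i},\ \eta\beta^{\ell_i}),&i\in J,\\ (0,\ \eta\beta^{u_i+\theta}),&i\notin J.\end{cases}\tag{5}$$

The *value of the pattern at $u$* is the optimal value of

$$\begin{aligned}
\min_{x,\lambda,\gamma}\ \ &c^\top x&&\text{(6a)}\\
\text{s.t. }\ &x\in S,\quad\lambda\le\beta\epsilon,\quad\gamma_t\ge0\ \ \forall t\in\mathcal T_2,&&\text{(6b)}\\
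&q_{\lambda,\gamma}(\xi)\ge0\quad\forall\xi\in\Xi,&&\text{(6c)}\\
&d_i\,q_{\lambda,\gamma}(\xi)+f_i(x,\xi)\ge\tau_i\quad\forall\xi\in\Xi,\ i\in[I].&&\text{(6d)}
\end{aligned}$$

The value is $+\infty$ if (6) is infeasible. The rows in $J$ receive a joint CVaR-type constraint, and the other rows receive only a bound on their expected violation.

Program (6) is convex, and checking each constraint is a convex minimization over $\Xi$. In terms of the $\phi$-conjugates of [24], constraints (6c) and (6d) read

$$\psi_0(\gamma)\le\lambda+g^\top\gamma,\qquad \psi_{f_i}(\gamma,1/d_i,x)+\tau_i/d_i\le\lambda+g^\top\gamma .$$

A finite value is attained. To see this, integrate (6c) against a measure that is feasible for a perturbed right-hand side $g+g'$. By (A4) this gives $\gamma^\top g'\le\lambda\le\beta\epsilon$ for all small $g'$. The feasible set of (6) is therefore bounded, and it is closed.

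**Lemma 5.** *Let $x^*$ and $\ell^*$ be as in Lemma 4. Suppose $|J|=K$ and*

$$\ell_i^*-u_i\le\ell_j^*-u_j+1\qquad\forall i\notin J,\ j\in J.\tag{7}$$

*Then the pattern $(J,\ell^*_J)$ has value at most $c^\top x^*$ at $u$.*

*Proof.* Use $x^*$ and the majorant $q$ of Lemma 4. For $i\in J$, constraint (6d) is (3). For $i\notin J$, condition (7) gives $\ell_i^*\le u_i+\theta$, so $d_i\ge\eta\beta^{\ell_i^*}$. Since $q\ge0$, (3) then gives $d_iq+f_i\ge0$. □

### 3.2 Combining solutions

A solution of (6) may have large risk because of the rows outside $J$. The next lemma shows that a weighted average of such solutions controls all rows, provided they share a reference vector. The risk grows with the number of patterns used rather than with the number of rows.

**Lemma 6.** *Fix $u$. Let $(J_w,\ell^w)$, $w\in[W]$, be patterns with $\bigcup_wJ_w=[I]$. Let $\theta_w$ be given by (5), and let $x^w$ be feasible for the corresponding program (6). Then*

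$$\bar x:=\frac{\sum_w\beta^{-\theta_w}x^w}{\sum_w\beta^{-\theta_w}}\tag{8}$$

*belongs to $S$ and satisfies $R(\bar x)\le\beta^2W\epsilon$.*

*Proof.* We have $\bar x\in S$ by convexity. Let $\tau^w$, $d^w$ and $q^w$ be the data and the majorant of the $w$th program, and put

$$\bar\tau_i:=\sum_w\beta^{-\theta_w}\tau_i^w .$$

Each row $i$ lies in some $J_w$, and for that $w$ we have $\ell_i^w-\theta_w\ge u_i-1$. Hence $\bar\tau_i\ge\eta\beta^{u_i-1}>0$. It follows that

$$\beta^{-\theta_w}d_i^w\le\beta\,\bar\tau_i\qquad\forall i\in[I],\ w\in[W].\tag{9}$$

Indeed, if $i\in J_w$, the left side is one of the terms of $\bar\tau_i$. If $i\notin J_w$, it equals $\eta\beta^{u_i}$.

Suppose $f_i(\bar x,\xi)<0$ for some $i$ and some $\xi\in\Xi$. Concavity in $x$ gives $\sum_w\beta^{-\theta_w}f_i(x^w,\xi)<0$. By (6d), (6c) and (9),

$$\bar\tau_i<\sum_w\beta^{-\theta_w}\big(\tau_i^w-f_i(x^w,\xi)\big)\le\sum_w\beta^{-\theta_w}d_i^wq^w(\xi)\le\beta\,\bar\tau_i\sum_wq^w(\xi).$$

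So the nonnegative function $\beta\sum_wq^w$ exceeds 1 wherever any row is violated. Its expectation is at most $\beta^2W\epsilon$ under every $\mathbb P\in\mathcal P$. □

### 3.3 Finding the reference vector

It remains to find a vector $u$ at which a few patterns of low value cover all rows. We try to cover greedily, and lower $u$ on the uncovered rows whenever the attempt fails.

**Algorithm 1.** Set $u:=0$ and $z:=+\infty$. Perform $KIL+1$ rounds of the following steps.

1. Solve (6) at $u$ for every pattern.
2. Set $U:=[I]$ and start an empty selection. While $U\ne\emptyset$ and some pattern $(J,\ell)$ of value less than $z$ satisfies $|J\cap U|\ge K|U|/I$, select it and replace $U$ by $U\setminus J$.
3. If $U=\emptyset$, form $\bar x$ by (8) from optimal solutions of the selected patterns, set $z$ to the largest of their values, and return to Step 2. Otherwise replace $u$ by $u-\mathbf 1_U$ and end the round.

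Return the last $\bar x$ formed, if there is one.

Each return to Step 2 reduces the number of patterns of value less than $z$, so every round ends.

**Theorem 1.** *Suppose (A1)–(A4) hold. Let $K\in[I]$, $\beta>1$ and $\eta>0$, and let $L$ be given by (2). Algorithm 1 solves*

$$(KIL+1)\binom IK(L+1)^K$$

*convex programs of the form (6), and it has risk factor*

$$\rho=\beta^2\,\frac{1+\ln K}{K}\,I .$$

*For $K=I$ it has risk factor $\beta^2$.*

*Proof.* The number of programs is immediate. We bound the risk and the cost separately.

(i) *Risk.* Consider an execution of Step 2 that ends with $U=\emptyset$ after $W$ selections. A selection made when $|U|=a$ removes $r\ge\max\{1,Ka/I\}$ rows. Therefore

$$1\le r\min\Big\{1,\frac I{Ka}\Big\}\le\sum_{j=a-r+1}^{a}\min\Big\{1,\frac I{Kj}\Big\}.$$

Summing over the selections gives

$$W\le\sum_{j=1}^I\min\Big\{1,\frac I{Kj}\Big\}\le\int_0^I\min\Big\{1,\frac I{Ks}\Big\}\,ds=\frac IK(1+\ln K).$$

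If $K=I$, then $W=1$. Lemma 6 now gives the stated risk bound for every $\bar x$ that is formed.

(ii) *Cost.* Whenever $z<\infty$, the current $\bar x$ satisfies $c^\top\bar x\le z$. Let $x^*\in S$ satisfy $R_\eta(x^*)\le\epsilon$, and take $\ell^*$ from Lemma 4. It suffices to show that $z\le c^\top x^*$ at termination. Suppose not. Since $z$ never increases, we then have $z>c^\top x^*$ throughout. Define

$$\Psi(u):=\max_{|J|=K}\ \frac1K\sum_{j\in J}(\ell_j^*-u_j)\ -\ \frac1I\sum_{i\in[I]}(\ell_i^*-u_i).$$

We have $\Psi(u)\ge0$ for every $u$, and $\Psi(0)\le L$.

Consider a round that ends by replacing $u$ with $u'=u-\mathbf 1_U$. Let $J$ index the $K$ largest entries of $\ell^*-u'$, with ties broken arbitrarily. For $i\notin J$ and $j\in J$,

$$\ell_i^*-u_i\le\ell_i^*-u_i'\le\ell_j^*-u_j'\le\ell_j^*-u_j+1 .$$

By Lemma 5, the pattern $(J,\ell_J^*)$ has value less than $z$ at $u$. Step 2 stopped with $U\neq\emptyset$, so $|J\cap U|<K|U|/I$. By integrality, $I|J\cap U|\le K|U|-1$. Since $J$ attains the maximum in $\Psi(u')$,

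$$\Psi(u')\le\Psi(u)+\frac{|J\cap U|}K-\frac{|U|}I\le\Psi(u)-\frac1{KI}.$$

After $KIL+1$ rounds we would have $\Psi<0$, a contradiction. □

**Corollary 1.** *On linear instances, for fixed rational $\beta>1$, Algorithm 1 runs in time $N^{O(K)}$. For every fixed $\delta>0$, there is a polynomial time algorithm for linear instances with risk factor $1+\delta I$.*

*Proof.* Linear programming gives $\xi^\circ$ and $H$ of polynomial encoding length, so $L$ is polynomial in $N$. Since $|u_i|\le KIL+1$, the numbers in (5) also have polynomial encoding length. By Farkas' lemma, (6) is a linear program of polynomial size. This proves the first statement.

For the second, choose $\beta$ with $\beta^2\le1+\delta$, and then choose $K_0$ with $\beta^2(1+\ln K_0)/K_0\le\delta$. Use $K=\min\{K_0,I\}$. The risk factor is at most $\delta I$ if $I\ge K_0$, and at most $1+\delta$ otherwise. □

The moment structure was needed only to obtain (4) and to write (6) explicitly. The rest of the argument applies to any ambiguity set, including Wasserstein and divergence balls.

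**Corollary 2.** *Let $\mathcal P$ be any nonempty family of probability measures, let $S$ be compact and convex, and let each $f_i$ be concave in $x$ and measurable in $\xi$. Fix $0<\eta\le H$ and $L=\lfloor\log_\beta(H/\eta)\rfloor$. Run Algorithm 1 with (6) replaced by the convex program*

$$\min\Big\{c^\top x:\ x\in S,\ \ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_{i}\frac{(\tau_i-f_i(x,\boldsymbol\xi))_+}{d_i}\Big]\le\beta\epsilon\Big\}.$$

*Suppose $x^*\in S$ satisfies the scaled worst-case CVaR constraint*

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_i\big(1-f_i(x^*,\boldsymbol\xi)/\tau_i^*\big)_+\Big]\le\epsilon$$

*for some $\tau^*\in[\eta,H]^I$. Then the algorithm returns $\bar x\in S$ with $c^\top\bar x\le c^\top x^*$ and $R(\bar x)\le\rho\epsilon$, where $\rho$ is as in Theorem 1.*

*Proof.* Redefine a majorant of level $\lambda$ as any measurable $q\ge0$ with $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[q]\le\lambda$. Then (6) becomes the displayed program, whose feasible set is compact by Fatou's lemma. Inequality (4) holds with $q_0=\max_i(1-f_i(x^*,\cdot)/\tau_i^*)_+$. The last step of Lemma 4 and the proofs of Lemmas 5 and 6 and Theorem 1 are unchanged. □

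**Remark 1.** Theorem 1 also holds when $\mathcal P$ consists of all distributions on $\mathbb R^m$ with given mean $\mu$ and covariance $\Sigma\succ0$. Take as majorants the nonnegative quadratic functions, with level equal to their expectation. They are convex, their value at $\xi^\circ=\mu$ is at most their level, and Lemma 1 holds for indicator functions by the same duality theorem [20]. For biaffine rows, (6) is then a semidefinite program.

## 4 Hardness of approximation

We now show that Corollary 1 cannot be improved to a sublinear factor. The hard instances have only first moment constraints on an orthant. For such ambiguity sets, the feasible region is convex when the rows are linear with uncertainty only on the right-hand side [10, 24]. The difficulty thus comes from the products of $x$ and $\xi$.

**Theorem 2.** *Consider linear instances in which $c=0$, $\eta=1/2$, $\epsilon=1/I$, and $\Xi$ is a nonnegative orthant. Let $\chi$ be any computable function.*

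*(i) Let $\rho:\mathbb N\to\mathbb Q$ be computable with $\liminf_{I\to\infty}\rho(I)/I=0$. Unless FPT $=$ W[1], no algorithm with running time $\chi(I)N^{O(1)}$ has risk factor $\rho(I)$ on these instances.*

*(ii) Under ETH, no algorithm that is given such an instance and $K\in[I]$ attains risk factor $I/K$ in time $\chi(I)N^{o(K)}$. This remains true if $I$ is required to exceed any given computable function of $K$.*

The theorem follows from the next reduction.

**Proposition 1.** *There is a computable function $\chi_0$ with the following property. Given a simple graph on $[\nu]$, $\nu\ge2$, and integers $I>\kappa\ge2$, one can construct an instance as in Theorem 2 with $I$ rows in time $\chi_0(I)\nu^{O(1)}$, such that:*

*(a) if the graph has a $\kappa$-clique, then some $x\in S$ satisfies $R_{1/2}(x)\le\epsilon$;*

*(b) from any rational $x\in S$ with $R(x)<I\epsilon/(4\kappa)$, a $\kappa$-clique can be computed in time $\chi_0(I)$ times a polynomial in $\nu$ and the encoding length of $x$.*

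*The degrees of these polynomials are absolute constants.*

The scales of the rows will encode a clique, in such a way that the relative scales of any $\kappa+1$ rows determine it. A decision specifies answers to a short interrogation about these scales, and a distribution in $\mathcal P$ chooses the questions. If the scales reveal no clique, the interrogation narrows down which row is answering to at most $\kappa$ candidates. The same moment budget can then be used to violate many rows on disjoint events.

### 4.1 Construction

For $s\in\mathbb Z^\kappa$ and $i\in[I]$, let $T_i(s):=\sum_{a=1}^\kappa i^as_a$. Let $\mathcal D$ be the set of ordered pairs of distinct rows, and put

$$D:=|\mathcal D|,\qquad\Lambda:=\kappa I^\kappa\nu,\qquad B:=\lceil(2\Lambda+1)^{1/D}\rceil,\qquad M:=(6I)^3,\qquad\Gamma:=2\,\kappa!\,I^{\kappa^2}\Lambda .$$

Then $T_i(s)\in[\Lambda]$ for $s\in[\nu]^\kappa$. For an integer $e\in[-\Lambda,\Lambda]$, let $\operatorname{dig}_1(e),\dots,\operatorname{dig}_D(e)$ be the base $B$ digits of $e+\Lambda$, most significant first. Let $\Pi$ be the set of the first $6(2DI+2^I)\lceil\log_2\Gamma\rceil$ primes.

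**The interrogation.** It has four parts:

- a prime $p\in\Pi$;
- a *fingerprint* $h=(\sigma,r)$, with $\sigma\in\mathbb Z_p^\kappa$ and $r\in\mathbb Z_p^{\mathcal D\times[D]}$;
- a *query* $k\in[D]^{\mathcal D}$, which names one digit position for each pair of rows;
- a *reply* $y\in\{0,\dots,B-1\}^{\mathcal D}$.

**The set $S$.** Introduce symbols $z_1,\dots,z_I$ with values in $[\Lambda]$, and symbols $s_1,\dots,s_\kappa$ with values in $[\nu]$. A *window* is a set of symbols of the form $\{z_i\}$, or $\{z_i,z_j\}$ with $i\ne j$, or $\{z_i,s_a,s_b\}$ with $a<b$. We denote the value assigned to a symbol by the symbol itself. An assignment $\omega$ to a window $A$ is *compatible* with $(p,k,h,y)$ if the following hold.

(C1) $z_i\equiv T_i(\sigma)\pmod p$ for $z_i\in A$, and $s_a\equiv\sigma_a\pmod p$ for $s_a\in A$.

(C2) If $(i,j)\in\mathcal D$ and $z_i,z_j\in A$, then $r_{ij,l}\equiv\operatorname{dig}_l(z_i-z_j)\pmod p$ for all $l\in[D]$, and $y_{ij}=\operatorname{dig}_{k_{ij}}(z_i-z_j)$.

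(C3) If $s_a,s_b\in A$ with $a<b$, then $s_a$ and $s_b$ are adjacent vertices.

A decision $x$ consists of one probability distribution $x^{A,p,k}$ on the compatible triples $(\omega,h,y)$ for each window $A$, prime $p$ and query $k$. The polytope $S$ imposes three families of linear equations.

(S1) The marginal of $x^{A,p,k}$ on $(\omega,h)$ does not depend on $k$.

(S2) The marginal of $x^{A,p,k}$ on $\omega$ depends on neither $p$ nor $k$.

(S3) If $z_i\in A$, the marginal of $x^{A,p,k}$ on $(z_i,h,y)$ is $x^{\{z_i\},p,k}$.

**The rows.** Define the linear functions

$$a_i(x)_{p,k,h,y}:=\sum_{z\in[\Lambda]}M^z\,x^{\{z_i\},p,k}(z,h,y),\qquad b_i(x):=\sum_{h,y}a_i(x)_{p,k,h,y}.$$

In the definition of $b_i$ we use any fixed $(p,k)$. By (S2), the choice does not matter on $S$.

The random vector has nonnegative coordinates $\xi_{p,k,h,y}$ and $\zeta_{p,k,h}$. Row $i$ is

$$f_i\big(x,(\xi,\zeta)\big):=b_i(x)-a_i(x)^\top\xi .$$

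**The ambiguity set.** It is given by the first moment constraints

$$\mathbb E[\boldsymbol\xi_{p,k,h,y}]\le\mathbb E[\boldsymbol\zeta_{p,k,h}]\quad\forall p,k,h,y,\qquad\quad\sum_k\mathbb E[\boldsymbol\zeta_{p,k,h}]\le\frac\epsilon{2|\Pi|}\quad\forall p,h.\tag{10}$$

A point mass with $\xi=0$ and small positive $\zeta$ satisfies (10) strictly, so (A4) holds.

### 4.2 Analysis

*Proof of Proposition 1.* The proof has six parts.

(i) *Size.* Since $\kappa<I$, both $\Lambda/\nu$ and $|\Pi|/\ln\nu$ are bounded by computable functions of $I$. Every $p\in\Pi$ is at most $|\Pi|^2$, so there are at most $|\Pi|^{1+2(\kappa+D^2)}$ pairs $(p,h)$. Because $(\ln\nu)^j\le j!\,\nu$ for every $j$, this is at most a computable function of $I$ times $\nu$.

There are $D^D$ queries and $B^D\le2^D(2\Lambda+1)$ replies. The number of windows depends only on $I$ and $\kappa$, and each window has at most $\Lambda^3$ assignments. Each coefficient $M^z$ has $O(\Lambda\log M)$ bits. The instance can therefore be written down in time $\chi_0(I)\nu^{O(1)}$.

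(ii) *Proof of (a).* Let $s\in[\nu]^\kappa$ list a clique, and put $z_i=T_i(s)$. Conditions (C1) and (C2), taken over all windows, determine a fingerprint $h(p)$ and a reply $y(k)$. Let $x^{A,p,k}$ be the point mass at the restriction of $(z,s)$ to $A$, together with $h(p)$ and $y(k)$. Then $x\in S$, and

$$f_i=M^{z_i}(1-X),\qquad\text{where}\quad X:=\sum_{p,k}\boldsymbol\xi_{p,k,h(p),y(k)}.$$

By (10), $\mathbb E[X]\le\epsilon/2$. If some $f_i<1/2$, then $X>1/2$. Markov's inequality gives $R_{1/2}(x)\le\epsilon$.

(iii) *Decoding.* For the rest of the proof, fix a rational $x\in S$ and omit it from $a_i(x)$ and $b_i(x)$. Put

$$u_i:=\log_Mb_i\in[1,\Lambda],\qquad e_{ij}:=\lceil u_i-u_j-1/3\rceil\in[-\Lambda,\Lambda].$$

The number $e_{ij}$ is the least integer $e$ with $6I\,M^e\ge b_i/b_j$, so it can be computed exactly.

For $i\in[I]$ and $C\subseteq[I]\setminus\{i\}$ with $|C|=\kappa$, consider the linear system

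$$T_i(s)-T_j(s)=e_{ij}\qquad\forall j\in C.\tag{11}$$

Its matrix is nonsingular. Indeed, a solution $s$ of the homogeneous system gives a polynomial $\sum_{a=1}^\kappa s_aX^a$ that takes one value at $\kappa+1$ points, so $s=0$. Let $\hat s^{i,C}\in\mathbb Q^\kappa$ be the solution of (11).

We compute these at most $I2^I$ vectors and test whether one of them lists a clique. To prove (b), we assume that none does and show that $R(x)\ge I\epsilon/(4\kappa)$.

(iv) *A questioning strategy.* Given $p$ and $h=(\sigma,r)$, define a query $k(p,h)$ as follows. Its entry $k_{ij}$ is the first $l$ with $r_{ij,l}\not\equiv\operatorname{dig}_l(e_{ij})\pmod p$, or $D$ if there is no such $l$. Given also a reply $y$, write $i\succeq j$ if $y_{ij}\ge\operatorname{dig}_{k_{ij}}(e_{ij})$, and put

$$J(p,h,y):=\{i\in[I]:\ i\succeq j\ \text{ for all }j\ne i\}.$$

For a window $A$, let

$$Q_A(p,\omega,h,y):=\frac1{|\Pi|}\,x^{A,p,k(p,h)}(\omega,h,y).$$

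Sum first over $y$ using (S1), and then over $h$ using (S2). This shows that $Q_A$ is a probability distribution under which $p$ is uniform and independent of $\omega$.

For $z_i\in A$, put $Q_A^i:=M^{z_i-u_i}Q_A$. By (S3) and the definition of $u_i$, this is again a probability distribution. The density depends only on $\omega$, so $p$ is still uniform and independent of $\omega$. By (S3), the marginal of $Q_A^i$ on $(p,h,y)$ is

$$Q^i(p,h,y)=\frac{(a_i)_{p,k(p,h),h,y}}{|\Pi|\,b_i},\tag{12}$$

which does not depend on $A$. An event defined by $(p,h,y)$ can therefore be estimated in any window containing $z_i$.

We will use the following bound. If a nonzero integer of absolute value at most $\Gamma$ depends only on $\omega$, then $p$ divides it with $Q_A^i$-probability at most

$$\pi:=\frac{\log_2\Gamma}{|\Pi|}\le\frac1{6(2DI+2^I)}.$$

(v) *The strategy nearly identifies the row.* We claim that for every $i\in[I]$,

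$$Q^i\big[\,i\in J\ \text{ and }\ |J|\le\kappa\,\big]\ge2/3.\tag{13}$$

For $j\ne i$, let $E_j$ be the event that $i\succeq j$ and that, if also $j\succeq i$, then

$$T_i(\sigma)-T_j(\sigma)\equiv e_{ij}\pmod p.\tag{14}$$

We estimate $E_j$ in the window $A=\{z_i,z_j\}$ by excluding two exceptional events.

The first is $z_j-u_j>z_i-u_i+1/3$. On this event $M^{z_i-u_i}\le M^{-1/3}M^{z_j-u_j}$. Since $Q_A^j$ has total mass one, the event has $Q_A^i$-probability at most $M^{-1/3}=1/(6I)$.

The second is that $p$ divides a nonzero one of the $2D$ numbers

$$\operatorname{dig}_l(z_i-z_j)-\operatorname{dig}_l(e_{ij}),\qquad\operatorname{dig}_l(z_j-z_i)-\operatorname{dig}_l(e_{ji}),\qquad l\in[D].$$

Since $B\le\Gamma$, this event has probability at most $2D\pi$.

Suppose neither event occurs. By (C2), $k_{ij}$ is the first position at which the digits of $z_i-z_j$ and $e_{ij}$ differ, if there is one, and $y_{ij}$ is the digit of $z_i-z_j$ in position $k_{ij}$. Hence $i\succeq j$ holds exactly when $z_i-z_j\ge e_{ij}$. In the same way, $j\succeq i$ holds exactly when $z_j-z_i\ge e_{ji}$.

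Now $z_i-z_j\ge u_i-u_j-1/3$, so $z_i-z_j\ge e_{ij}$ by integrality, and $i\succeq j$. If also $j\succeq i$, then

$$z_i-z_j\le-e_{ji}\le u_i-u_j+1/3\le e_{ij}+2/3 .$$

In that case $z_i-z_j=e_{ij}$, and (C1) gives (14). We conclude that

$$Q^i[E_j\text{ fails}]\le\frac1{6I}+2D\pi.\tag{15}$$

Next, for $C\subseteq[I]\setminus\{i\}$ with $|C|=\kappa$, let $F_C$ be the event that (14) holds for all $j\in C$. Write $\hat s=\hat s^{i,C}$, and let $\Delta\neq0$ be the determinant of (11). By Cramer's rule, $\Delta\hat s$ is integral. The matrix has entries of absolute value at most $I^\kappa$, so

$$|\Delta|\le\kappa!\,I^{\kappa^2},\qquad|\Delta\hat s_a|\le\kappa!\,I^{\kappa^2}\Lambda\quad\forall a\in[\kappa].$$

Multiplying the congruences (14) by the adjugate matrix shows that $\Delta\sigma\equiv\Delta\hat s\pmod p$ on $F_C$.

Since $\hat s$ does not list a clique, there are $a<b$ such that $(\hat s_a,\hat s_b)$ is not a pair of adjacent vertices. We estimate $F_C$ in the window $\{z_i,s_a,s_b\}$. By (C3), at least one of the integers

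$$\Delta s_a-\Delta\hat s_a,\qquad\Delta s_b-\Delta\hat s_b$$

is nonzero. Both depend only on $\omega$ and have absolute value at most $\Gamma$. By (C1), $p$ divides both on $F_C$. Hence

$$Q^i[F_C]\le\pi.\tag{16}$$

If all the events $E_j$ hold, then $i\in J$. If moreover $|J|>\kappa$, then $F_C$ holds for any $\kappa$-element subset $C$ of $J\setminus\{i\}$. By (15) and (16), the event in (13) fails with probability at most

$$\frac16+(2DI+2^I)\pi\le\frac13 .$$

This proves (13).

(vi) *A distribution with large violation probability.* For $i\in[I]$, define

$$\xi^i_{p,k,h,y}:=\begin{cases}2/|\Pi|,&\text{if }k=k(p,h),\ \ i\in J(p,h,y)\ \text{ and }\ |J(p,h,y)|\le\kappa,\\0,&\text{otherwise.}\end{cases}$$

Let the distribution of $\boldsymbol\xi$ put mass $\epsilon/(4\kappa)$ on $\xi^i$ for each $i$, and the remaining mass $1-1/(4\kappa)$ on $0$. Let $\boldsymbol\zeta_{p,k,h}$ be the constant $\epsilon/(2|\Pi|)$ if $k=k(p,h)$, and $0$ otherwise.

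Each coordinate is nonzero in at most $\kappa$ of the vectors $\xi^i$, so (10) holds. By (12) and (13),

$$a_i^\top\xi^i=2b_i\,Q^i\big[i\in J,\ |J|\le\kappa\big]\ge\tfrac43b_i>b_i .$$

Thus $\xi^i$ violates row $i$, and $R(x)\ge I\epsilon/(4\kappa)$. □

*Proof of Theorem 2.* (i) Given a graph and $\kappa\ge2$, search for an integer $I>\kappa$ with $\rho(I)<I/(4\kappa)$. This $I$ is a computable function of $\kappa$. Run the supposed algorithm on the instance of Proposition 1, and apply the decoding in part (b) if it returns a point of $S$. If the graph has a $\kappa$-clique, then (a) and (b) show that one is found. Otherwise none can be found. The total time is a computable function of $\kappa$ times $\nu^{O(1)}$, so FPT $=$ W[1].

(ii) Take $K=5\kappa$ and any admissible $I\ge K$ that is computable from $K$. Then $I/K<I/(4\kappa)$. The same procedure decides the clique problem in time $\nu^{o(\kappa)}$ times a computable function of $\kappa$, which contradicts ETH. □

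**Remark 2.** With $\beta=2$ and $K=\lceil\ln I\rceil$, Algorithm 1 has risk factor $o(I)$ and runs in time $N^{O(\log N)}$ on linear instances. Attaining that factor therefore cannot be NP-hard unless all of NP is solvable in quasi-polynomial time. This is why Theorem 2 uses a parameterized complexity assumption. Note also that the hard instances have $N$ much larger than $I$, and coefficients with polynomially many bits.

## 5 Limits of disjunctive convex reformulations

The tractable continuous reformulations in [24] express the feasible region as one convex set or as a union of two. A natural attempt in the general case is to allow polynomially many convex sets and some loss in risk. The next theorem shows that this attempt cannot reproduce Corollary 1, however the sets are described.

**Theorem 3.** *For all integers $I,L\ge2$ there is a linear instance with $I$ rows, a margin $\eta>0$, and size polynomial in $I$ and $L$, with the following property. Let $\rho\in[I-1]$, and let $Y_1,\dots,Y_W$ be convex sets such that*

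$$\{x\in S:\ R_\eta(x)\le\epsilon\}\ \subseteq\ \bigcup_{w\in[W]}Y_w\ \subseteq\ \{x:\ R(x)\le\rho\epsilon\}.$$

*Then $W\ge2^{-I}L^{I-\rho}$. In particular, for $L=2^I$, the bound $W\le N^K$ with $K\ge1$ forces $\rho\ge I-O(K)$.*

*Proof.* We construct the instance, locate suitable points in one of the sets, and average them.

(i) *The instance.* Put $\epsilon=1/I$, $\eta=1/(4I)$ and $M=4I^2$. Choose a prime $p$ with $\max\{L,4I^3\}<p\le2\max\{L,4I^3\}$. The random vector is nonnegative, has coordinates indexed by $\mathbb Z_p^2$, and satisfies

$$\mathbb E[\boldsymbol\xi_j]\le(1-\eta)\epsilon/p\qquad\forall j\in\mathbb Z_p^2 .$$

The decision is $x=(a_i,b_i)_{i\in[I]}$, with $a_i\in\mathbb R^{p^2}$ and $b_i\in\mathbb R$. The set $S$ confines every entry to $[0,M^L]$. The rows are $f_i=b_i-a_i^\top\xi$.

For $\ell\in[L]^I$, let $G(\ell)\subseteq\mathbb Z_p^2$ be the graph of the polynomial $\sum_i\ell_iX^{i-1}$. It has $p$ points, and two different graphs share fewer than $I$ points. Define $x^\ell\in S$ by

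$$b_i=M^{\ell_i},\qquad a_i=M^{\ell_i}\mathbf 1_{G(\ell)}\qquad\forall i\in[I].$$

If $f_i(x^\ell,\xi)<\eta$ for some $i$, then $\mathbf 1_{G(\ell)}^\top\xi>1-\eta$. Markov's inequality gives $R_\eta(x^\ell)\le\epsilon$.

(ii) *Points that dominate different rows.* Suppose $W<2^{-I}L^{I-\rho}$. Then some $Y_w$ contains $x^\ell$ for all $\ell$ in a set $\mathcal A$ with $|\mathcal A|>2^IL^\rho$. Associate with each $\ell\in\mathcal A$ the set

$$\{(i,l)\in[I]\times[L]:\ l\le\ell_i\}.$$

A set shattered by this family contains at most one pair $(i,l)$ for each $i$. There are at most $2^IL^\rho$ such sets of size at most $\rho$. By Lemma 3, the family shatters a set $\{(i,l_i):i\in C\}$ with $|C|=\rho+1$.

For each $i\in C$, choose $\ell^i\in\mathcal A$ whose set meets the shattered set exactly in $(i,l_i)$. Then

$$\ell_i^i>\ell_i^j\qquad\text{for all distinct }i,j\in C.\tag{17}$$

(iii) *Their average has large risk.* Let $\bar x=(\bar a_i,\bar b_i)_{i\in[I]}\in Y_w$ be the average of the points $x^{\ell^i}$, $i\in C$. For $i\in C$, inequality (17) and $I/M=\eta$ give $\bar b_i\le(1+\eta)M^{\ell_i^i}/|C|$. Hence

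$$\bar a_i\ge(1-\eta)\,\bar b_i\,\mathbf 1_{G(\ell^i)} .$$

Let $G_i$ consist of the points of $G(\ell^i)$ that lie in no other $G(\ell^j)$, $j\in C$. The sets $G_i$ are disjoint, and $|G_i|\ge p-I^2>(1-\eta)p$. Therefore the vector

$$\xi^i:=\frac{\mathbf 1_{G_i}}{(1-\eta)^2p}$$

violates row $i$ at $\bar x$. Put mass $(1-\eta)^3\epsilon$ on each $\xi^i$, $i\in C$, and the remaining mass on $0$. This distribution belongs to $\mathcal P$. Since $\rho+1\le I$,

$$R(\bar x)\ge(\rho+1)(1-3\eta)\epsilon\ge(\rho+1/4)\epsilon .$$

This contradicts $\bar x\in Y_w$ and proves the bound on $W$.

Finally, for $L=2^I$ we have $N\le L^{O(1)}$ and $W\ge L^{I-\rho-1}$, which gives the last statement. □

Algorithm 1 avoids this bound because it never covers the feasible region. Its later programs depend on the optimal values of earlier ones, and its output is an average of points that need not have small risk individually.

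## 6 Conclusion

For joint chance constraints under (A1)–(A4), with an arbitrarily small margin, the Bonferroni factor $I$ can be reduced to $1+\delta I$ for every fixed $\delta>0$. For linear data this takes polynomial time, and no computable sublinear factor is attainable in polynomial time unless FPT $=$ W[1]. Polynomially many convex pieces do not suffice for the same improvement.

Three questions remain open. First, a factor $\log K$ separates the upper and lower bounds on the exponent needed for risk factor $I/K$. Second, the algorithm applies to mean-covariance ambiguity sets but our hardness proof does not, so a better factor may be possible there. Third, the averaging step requires $S$ to be convex, and binary decisions will need a different method.

## References

[1] Abboud, A., Rubinstein, A., and Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. In *Proceedings of FOCS 2017*.

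[2] Ben-Tal, A. and Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.

[3] Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367.

[4] Chen, R. and Jiang, N. (2026). Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957.

[5] Chen, W., Sim, M., Sun, J., and Teo, C.-P. (2010). From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Operations Research*, 58(2):470–485.

[6] Chen, Z., Kuhn, D., and Wiesemann, W. (2022). On approximations of data-driven chance constrained programs over Wasserstein balls. arXiv:2206.00231.

[7] Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153:687–713.

[8] Depetrini, D. and Locatelli, M. (2011). Approximation of linear fractional-multiplicative problems. *Mathematical Programming*, 128:437–443.

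[9] Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131.

[10] Hanasusanto, G. A., Roitch, V., Kuhn, D., and Wiesemann, W. (2017). Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65(3):751–767.

[11] Jiang, N. and Xie, W. (2020). ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. arXiv:2012.04763.

[12] Jiang, Z., Munagala, K., and Wang, K. (2020). Approximately stable committee selection. In *Proceedings of STOC 2020*.

[13] Karthik C. S., Laekhanukit, B., and Manurangsi, P. (2019). On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5).

[14] Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

[15] Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390.

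[16] Lubin, M., Bienstock, D., and Vielma, J. P. (2015). Two-sided linear chance constraints and extensions. arXiv:1507.01995.

[17] Lubin, M., Vielma, J. P., and Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1):720–749.

[18] Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17(4):969–996.

[19] Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

[20] Shapiro, A. (2001). On duality theory of conic linear problems. In *Semi-Infinite Programming: Recent Advances*, pages 135–165. Kluwer.

[21] Shapley, L. S. (1973). On balanced games without side payments. In *Mathematical Programming*, pages 261–290. Academic Press.

[22] Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430.

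[23] Wang, Y., Jiang, N., and Shen, H. (2026). On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

[24] Xie, W. and Ahmed, S. (2018). On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28(2):1151–1182. Statement numbers refer to the version of May 8, 2017.

[25] Xie, W. and Ahmed, S. (2020). Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68(2):516–533.

[26] Xie, W., Ahmed, S., and Jiang, R. (2022). Optimized Bonferroni approximations of distributionally robust joint chance constraints. *Mathematical Programming*, 191:79–112.

[27] Zymler, S., Kuhn, D., and Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198.
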